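\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pn}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A linear bound on the number of loops in minimal transport networks with free junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vascular network that minimizes dissipation for a given volume has no loops when its inflows are steady, but may have loops when they fluctuate. It is then unclear whether an optimal network exists, because ever finer meshes might keep improving on one another. We study networks of straight vessels that join $k$ fixed terminals in $\R^d$ through any number of freely placed junctions. A vessel of conductance $\kappa$ and length $\ell$ uses material $\kappa^\gamma\ell^{1+\gamma}$, where $0<\gamma<1$. For arbitrary random pressure and flow boundary conditions with finite second moments, we prove that the mean complementary dissipation attains its minimum under a material constraint. In every dimension, each minimizer that carries flow has at most $\frac{3\gamma}{2(1-\gamma)}(k-1)$ independent loops. For Poiseuille flow at fixed volume the bound is $\frac32(k-1)$, and $k/6$ loops can be necessary. We also treat general monotone target functions. Every network can be replaced by one with $O_\gamma(k\log(1/\eps))$ vessels that uses at most $1+\eps$ times the material and has no larger complementary dissipation under any boundary condition. A nonnegative, lower semicontinuous monotone target has an exact minimizer once a material penalty and the mean dissipation under nondegenerate fluctuations are added to it. The proofs compare two electrical networks on the same graph, one for the flows and one for the positions of the junctions.
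\end{abstract}

\section{Introduction}\label{sec:intro}

The veins of leaves, the tubes of slime molds and the vessels of the cerebral cortex all form networks with many loops \cite{katifori,marbach,blinder}. Such networks are often interpreted as solutions of an optimization problem, in which the cost of moving fluid is traded against the cost of the vessels. To test this interpretation we need to know which shapes an optimal network can take. In particular we need to know whether optimization can produce a fine mesh, or whether the number of loops is limited by the number of places at which fluid enters and leaves.

The trade-off goes back to Murray \cite{murray}, and we recall his calculation in the form that we will use. In suitable units a tube of radius $r$ and length $\ell$ has conductance $\kappa=r^4/\ell$ and volume $r^2\ell=\kappa^{1/2}\ell^{3/2}$. More generally we let the tube use material $\kappa^\gamma\ell^{1+\gamma}$ with $0<\gamma<1$, so that $\gamma=\frac12$ measures volume and $\gamma=\frac14$ measures wall area. Suppose that the tube carries a random flow $Q$ with root mean square $\|Q\|$, and that material has price $a$. Then
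\begin{equation}\label{eq:gilbert}
\inf_{\kappa>0}\Big(\frac{\|Q\|^2}{\kappa}+a\kappa^\gamma\ell^{1+\gamma}\Big)=c(a,\gamma)\,\ell\,\|Q\|^{\alpha},\qquad \alpha=\frac{2\gamma}{1+\gamma},
\end{equation}
and at the optimum the mean dissipation is $\gamma$ times the cost of the material. For $\gamma=\frac12$ this is Murray's law, $\|Q\|\propto r^3$.

For a steady flow the cost \eqref{eq:gilbert} is concave on each side of $Q=0$, and it follows that optimal networks have no loops \cite{banavar,durand07,bcm}. Chang and Roper \cite{cr} extended this theorem to mixed pressure and flow boundary conditions, replacing dissipation by a complementary dissipation that accounts for the work done at the pressure vertices. They ended by asking for methods that could determine the morphology of optimal networks for other target functions.

The best studied of these other targets is the mean dissipation under fluctuating inflows. Corson \cite{corson} and Katifori, Sz\"oll\H{o}si and Magnasco \cite{katifori} found that fluctuations create loops. Kaiser, Ronellenfitsch and Witthaut \cite{kaiser} showed that the loops appear discontinuously, and Tovar et al.\ \cite{tovar} have recently counted them numerically. These studies select vessels from a prior graph, which limits the number of loops in advance. An organism can also choose how many junctions to build and where to put them, as in the problems of Gilbert \cite{gilbert}, Xia \cite{xia} and Durand \cite{durand06}. For steady flows this freedom is easy to control, since a tree with $k$ terminals needs at most $k-2$ junctions. For fluctuating flows, \eqref{eq:gilbert} gives a transport problem with vector-valued flows. Problems of this type have minimizers among generalized, possibly infinite, networks \cite{mmst}, but the usual regularity arguments depend on the absence of loops \cite{mmt}.

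An example shows why the freedom to move junctions matters. Take a vessel deep inside a large honeycomb of identical Poiseuille tubes, and let $w$ be its mean dissipation. By Murray's law its material costs $2w$. The rest of the honeycomb joins its two ends with about twice its resistance, so deleting it raises the dissipation by about $3w$. Deletion alone therefore does not pay. However, the vessel was also pulling on its two junctions. Once it is gone the junctions can move so that the remaining vessels keep their conductances with less material. Lemma \ref{lem:remove} below shows that this saves at least about $3w$ more. The total saving of $5w$ exceeds the loss of $3w$, so the honeycomb is not optimal.

In this paper we show that a profitable deletion is available in every network with too many loops, however irregular the network and whatever the dimension. The loss is governed by an effective resistance of the hydraulic network. The saving is governed by an effective resistance in a second network on the same graph, with weights given by the geometry. On a single vessel the two resistances need not be related. But Foster's theorem \cite{foster} fixes their normalized sums, and the sums differ by at most $k-1$. This gives a bound on the number of loops that is linear in $k$, and with it the existence of a finite optimal network. We know of no earlier bound of this kind for fluctuating flows in three dimensions.

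We then turn to the question of Chang and Roper for all monotone targets, such as the worst dissipation over a family of inflows. Here the effect of a deletion has to be repaired for all boundary conditions at once. We do this with the partition theorems of Marcus, Spielman and Srivastava \cite{mss}. The outcome is that the material that can be saved by using more than $m$ vessels decays exponentially in $m/k$.

Two earlier lines of work are close to our methods. The hydraulic resistance of a vessel relative to the rest of the network was used by Marbach et al.\ \cite{marbach} to predict which veins a slime mold removes. Le Verge-Serandour et al.\ \cite{pruning} proposed a pruning rule based on this quantity, and used Foster's theorem to show that the honeycomb survives it. Separately, spectral sparsification \cite{bss} approximates the response at $k$ terminals to accuracy $\eps$ with $O(k/\eps^2)$ edges, or with a reweighted minor that has $O(k\log k/\eps^2)$ edges \cite{lischild}. Those approximations are two-sided and do not involve a material cost. Ours is one-sided and controls the material.

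\section{Notation}\label{sec:notation}

Fix $d\ge1$, $0<\gamma<1$, and $k\ge2$ distinct points $x_1,\dots,x_k\in\R^d$, called \emph{terminals}. We write
\[
\mu=\frac{1+\gamma}{2},\qquad \alpha=\frac{\gamma}{\mu}=\frac{2\gamma}{1+\gamma}.
\]
A \emph{network} $\N$ is a finite multigraph whose vertices are the terminals together with any number $n$ of \emph{junctions}, each with a position in $\R^d$. Its $m$ edges are called \emph{vessels}. They are straight and are allowed to cross. We orient each vessel $e$ arbitrarily and write $\Delta_e\phi$ for the difference across $e$ of a function $\phi$ on the vertices. The vessel has length $\ell_e=|\Delta_ex|>0$, conductance $\kappa_e\in(0,\infty)$, and material
\[
M_e=\kappa_e^\gamma\ell_e^{1+\gamma}.
\]
The total material is $M=\sum_eM_e$. The \emph{number of loops} $\beta$ is $m-n-k$ plus the number of connected components. Quantities that belong to a second network $\N'$ carry a prime.

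A \emph{load} is a vector $q\in\R^k$ with zero sum. A flow $(Q_e)$ carries $q$ if it takes in fluid at rate $q_i$ at terminal $i$ and conserves fluid at each junction. A flow that carries the zero load is a \emph{circulation}. The \emph{response matrix} $\Lambda$ and the \emph{dissipation} $D$ are given by the principles of Dirichlet and Thomson \cite{lp}:
\begin{align}
p^T\Lambda p&=\min\Big\{\sum_e\kappa_e(\Delta_e\phi)^2:\ \phi=p\text{ on the terminals}\Big\},\label{eq:dirichlet}\\
D(q)&=\min\Big\{\sum_e\frac{Q_e^2}{\kappa_e}:\ Q\text{ carries }q\Big\}=\sup_{p\in\R^k}\big(2p\cdot q-p^T\Lambda p\big).\label{eq:thomson}
\end{align}
Here $D(q)=\infty$ if no flow carries $q$. Otherwise the minimizer is the Kirchhoff flow, which is linear in $q$. For this flow we put
\[
u_e=Q_e/\sqrt{\kappa_e},\qquad U_e(q)=u_e^2.
\]
Thus the $U_e$ are quadratic forms of rank at most one on the space of loads that $\N$ can carry, and $\sum_eU_e=D$. We order quadratic forms by $\preceq$. A network $\N'$ \emph{dominates} $\N$ if $\Lambda'\succeq\Lambda$, or equivalently if $D'(q)\le D(q)$ for every load.

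If a modification of a network creates a vessel of length zero, we contract that vessel and discard any self-loops. This does not change $M$ and can only increase $\Lambda$. A network is \emph{reduced} if every component contains a terminal and every junction has degree at least three. The next two elementary lemmas are proved in the Appendix.

\begin{lemma}\label{lem:reduce}
Every network is dominated by a reduced network with no more vessels and no more material. The reduced network either has strictly less material or has the same number of loops.
\end{lemma}

\begin{lemma}\label{lem:compact}
A sequence of networks with at most $m$ vessels and bounded material has a subsequence along which the materials converge to some $M_\infty$ and the response matrices converge to some $\Lambda_\infty$. There is a network with at most $m$ vessels, $M\le M_\infty$ and $\Lambda\succeq\Lambda_\infty$.
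\end{lemma}

Finally we introduce two orthogonal projections of $\R^m$. Put $\omega_e=M_e/\ell_e^2$ and
\[
\mathcal C=\{(Z_e/\sqrt{\kappa_e})_e:\ Z\text{ is a circulation}\},\qquad
\mathcal G=\{(\sqrt{\omega_e}\,\Delta_e\phi)_e:\ \phi=0\text{ on the terminals}\}.
\]
The \emph{hydraulic projection} $H$ has range $\mathcal C$, and the \emph{geometric projection} $G$ has range $\mathcal G^\perp$. We write $H_{AA}$ and $G_{AA}$ for their principal submatrices on a set $A$ of vessels, and $H_e$ and $G_e$ for their diagonal entries. In electrical terms \cite{lp},
\[
H_e=1-\kappa_eR_e,\qquad G_e=1-\omega_eR^\omega_e .
\]
Here $R_e$ is the effective resistance between the ends of $e$, and $R^\omega_e$ is the same quantity when the conductances are $\omega$ and all terminals are identified.

The trace of a projection is its rank. This is Foster's theorem, and for a reduced network it gives
\begin{equation}\label{eq:foster}
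\sum_eH_e=\beta,\qquad \sum_eG_e=m-n=:\sigma,\qquad \frac m3\le\sigma\le\beta+k-1 .
\end{equation}
The lower bound on $\sigma$ holds because $3n\le2m$.

\section{Results}\label{sec:results}

We first state our results for the mean complementary dissipation, and then those for general target functions.

\begin{definition}
A \emph{boundary condition} prescribes pressures $\bar p_i$ on a set $\Pn$ of terminals and inflows $\bar q_i$ on the remaining set $\F$, with $\sum_i\bar q_i=0$ if $\Pn=\emptyset$. The \emph{complementary dissipation} \cite{cr} is
\begin{equation}\label{eq:f}
f=\min_{q=\bar q\text{ on }\F}\Big(D(q)-2\sum_{i\in\Pn}\bar p_iq_i\Big)=\sup_{p=\bar p\text{ on }\Pn}\Big(2\sum_{i\in\F}p_i\bar q_i-p^T\Lambda p\Big).
\end{equation}
\end{definition}

Both extrema are attained at a solution of Kirchhoff's laws, and both are $+\infty$ if there is no solution. If $\Pn=\emptyset$ then $f$ is the dissipation.

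\begin{definition}
A \emph{fluctuating boundary condition} is a random boundary condition whose prescribed values have finite second moments. The set $\Pn$ may also be random. Given $K>0$, a network is \emph{minimal} if it minimizes $\E f$ among all networks with $M\le K$. It \emph{carries flow} if its Kirchhoff flow is nonzero with positive probability.
\end{definition}

Our first result is an inequality that holds on every vessel.

\begin{theorem}\label{thm:vessel}
In a minimal network that carries flow, every vessel satisfies
\begin{equation}\label{eq:vessel}
H_e\le\frac{2\gamma\,G_e}{1+\gamma+(1-\gamma)G_e}.
\end{equation}
\end{theorem}

Both sides can be computed from the graph, its terminals, and the lengths and conductances, without knowing the boundary conditions. Since $G_e\le1$, the inequality implies $H_e\le\gamma$. For $\gamma=\frac12$ this weaker condition is the stopping criterion of the pruning rule in \cite{pruning}. In the infinite honeycomb $H_e=G_e=\frac13$, whereas \eqref{eq:vessel} with $\gamma=\frac12$ would require $H_e\le\frac15$. Summing over the vessels leads to our main result.

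\begin{theorem}\label{thm:main}
For every fluctuating boundary condition and every $K>0$ there is a minimal network with at most $\frac{3(2+\gamma)}{2(1-\gamma)}(k-1)$ vessels. Every minimal network that carries flow satisfies
\begin{equation}\label{eq:main}
\beta\le\frac{3\gamma}{2(1-\gamma)}\,(k-1).
\end{equation}
The bound \eqref{eq:main} also holds for every minimizer of $\E D(q)+aM$, where $q$ is a square-integrable random load and $a>0$.
\end{theorem}

The same bound controls each part of a minimal network.

\begin{corollary}\label{cor:local}
Let $\N$ be a minimal network that carries flow, and let $\Omega\subseteq\R^d$. Let $j$ be the number of terminals in $\Omega$ plus the number of vessels with exactly one end in $\Omega$. Then the vessels with both ends in $\Omega$ form at most $\frac{3\gamma}{2(1-\gamma)}j$ loops.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:penalty} below, $\N$ minimizes $\E D(q)+aM$ for some $q$ and $a$. Identify vertices that occupy the same point. This preserves minimality and $j$, and does not decrease the number of loops in $\Omega$. Regard the vessels with both ends in $\Omega$ as a network whose terminals are the at most $j$ vertices at which fluid can enter it. With the load that it receives in $\N$, this network minimizes $\E D+aM$, since a better one could be substituted into $\N$. If it has fewer than two terminals it therefore has no vessels. Otherwise Theorem \ref{thm:main} applies.
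\end{proof}

The linear dependence on $k$ cannot be improved.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, and let $j\ge6$ be an integer with $2^{\gamma/(1+\gamma)}(j-1)>j$. Whenever $j$ divides $k$, there are $k$ terminals and a fluctuating flow boundary condition for which every minimal network has at least $k/j$ loops.
\end{proposition}

For $\gamma=\frac12$ we can take $j=6$. As $\gamma\to0$ we can take $j\sim1/(\gamma\log2)$, so \eqref{eq:main} also has the correct order in $\gamma$ in this limit.

\begin{definition}
A \emph{monotone target} is a function $F$ from positive semidefinite $k\times k$ matrices to $(-\infty,\infty]$ such that $F(\Lambda')\le F(\Lambda)$ whenever $\Lambda'\succeq\Lambda$.
\end{definition}

By \eqref{eq:f}, any nondecreasing function of the complementary dissipations under any family of boundary conditions is a monotone target. Examples are the worst dissipation over a set of loads, and the probability that the dissipation exceeds a threshold. Hard upper limits on the resistances between terminals can be imposed through the value $+\infty$. The next theorem applies to all these targets at once.

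\begin{theorem}\label{thm:general}
There is a constant $C$, depending only on $\gamma$, with the following property. For $0<\eps\le\frac12$, every network with material $M$ is dominated by a network with at most $Ck\log(1/\eps)$ vessels and material at most $(1+\eps)M$.
\end{theorem}

The loss $\eps$ disappears when the organism also pays for dissipation, however small the payment, provided that the fluctuations excite every load.

\begin{theorem}\label{thm:exact}
Let $F\ge0$ be a lower semicontinuous monotone target that is finite on some network. Let $a>0$, and let $q$ be a square-integrable random load for which $\Sigma=\E qq^T$ has rank $k-1$. Then
\[
\Theta=F(\Lambda)+\E D(q)+aM
\]
attains its minimum over all networks. Every reduced minimizer has at most $Ck^2\log(2aM/\lambda)$ vessels. Here $C$ depends only on $\gamma$, and $\lambda$ is the smallest nonzero eigenvalue of $\Sigma\Lambda^+$, with $\Lambda^+$ the pseudoinverse of the response matrix of the minimizer.
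\end{theorem}

\section{Proof of Theorem \ref{thm:vessel}}\label{sec:vessel}

We start by exchanging the material constraint for a penalty. The scaling argument is similar to the one used for steady flows in \cite{cr}.

\begin{lemma}\label{lem:penalty}
Let $m_0\le\infty$. Suppose that $\N$ carries flow, has $\E f<\infty$, and minimizes $\E f$ among networks with $M\le K$ and at most $m_0$ vessels. Let $q$ be the random load carried by its Kirchhoff flow. Then for some $a>0$ the network $\N$ minimizes $\E D(q)+aM$ among all networks with at most $m_0$ vessels.
\end{lemma}

\begin{proof}
For each of the finitely many choices of $\Pn$, the load $q$ is linear in the prescribed values. It is therefore square-integrable, and $\bar D=\E D(q)$ lies in $(0,\infty)$. Let $\N'$ be a competitor with $\bar D'=\E D'(q)<\infty$. Multiplying its conductances by $(M/M')^{1/\gamma}$ gives it material $M$. Use $q$ as a trial load in \eqref{eq:f} for this rescaled network. The pressure term is the same as for $\N$, so minimality gives $\bar D'(M'/M)^{1/\gamma}\ge\bar D$. By the inequality of arithmetic and geometric means,
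\[
\gamma\,\bar D'/\bar D+M'/M\ge1+\gamma .
\]
This is the claim with $a=\bar D/(\gamma M)$.
\end{proof}

A connected network has $\E f<\infty$, so the lemma applies to every minimal network that carries flow.

We call a network \emph{balanced} if $M$ is stationary under displacements of the junctions at fixed conductances. This is the force balance of \cite{gilbert,durand06}. Put
\[
y_e=\sqrt{\omega_e}\,\Delta_ex\in\R^d,\qquad\text{so that}\qquad |y_e|^2=M_e .
\]
We let matrices act on such $\R^d$-valued vectors one coordinate at a time. A displacement $\xi$ of the junctions corresponds to the vector $v_e=\sqrt{\omega_e}\,\Delta_e\xi$, and every $v$ with coordinates in $\mathcal G$ arises in this way. After the displacement, vessel $e$ has material
\begin{equation}\label{eq:major}
M_e\Big(\frac{|y_e+v_e|^2}{M_e}\Big)^{\mu}\le\widetilde M_e:=\mu|y_e+v_e|^2+(1-\mu)M_e ,
\end{equation}
where we used the concavity of $s\mapsto s^\mu$. Quadratic upper bounds of this kind are familiar from algorithms for Steiner trees \cite{smith}. The first variation of $M$ is $2\mu\langle y,v\rangle$, so a network is balanced exactly when $Gy=y$.

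The next lemma describes how the flows and the junctions respond when a set of vessels is removed.

\begin{lemma}\label{lem:remove}
Let $A$ be a set of vessels.
\begin{enumerate}
\item[(a)] Suppose that $H_{AA}$ is invertible. For each load that $\N$ can carry there is $z\in\mathcal C$ such that
\[
u+z=0\text{ on }A,\qquad \langle u,z\rangle=0,\qquad |z|^2=\langle u_A,H_{AA}^{-1}u_A\rangle .
\]
\item[(b)] Suppose that $\N$ is balanced. For each $h:A\to\R^d$ there is a displacement of the junctions with $|v|\le|h|$ and
\[
\sum_{e\notin A}|y_e+v_e|^2\le M-2\langle h,y_A\rangle+\langle h,G_{AA}h\rangle .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Extend vectors on $A$ by zero. For (a) take $z=-H(H_{AA}^{-1}u_A)$. Then $z_A=-u_A$, and $|z|^2$ has the stated value because $H^2=H$. By \eqref{eq:thomson}, $u$ is orthogonal to $\mathcal C$.

For (b) take $v=(I-G)h$. Then $\langle y,v\rangle=0$ and
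\[
\langle h,v\rangle=|v|^2=|h|^2-\langle h,G_{AA}h\rangle .
\]
The sum of $|y_e+v_e|^2$ over all vessels is $M+|v|^2$. The sum over $A$ is at least
\[
2\langle h,y+v\rangle-|h|^2=2\langle h,y_A\rangle+2|v|^2-|h|^2 .
\]
Subtracting gives the result.
\end{proof}

We call a network \emph{$(q,a)$-optimal} if $\E D(q)+aM$ is finite and no network with at most as many vessels has a smaller value. By Lemma \ref{lem:penalty} it suffices to prove \eqref{eq:vessel} for such networks.

\begin{proof}[Proof of Theorem \ref{thm:vessel}]
Let $\N$ be $(q,a)$-optimal. It is balanced, since moving junctions at fixed conductances does not change $D$. If we multiply one conductance $\kappa_e$ by $s$ and keep the old flow as a trial flow, we see that $\E U_e/s+aM_es^\gamma$ is smallest at $s=1$. This gives Murray's law,
\begin{equation}\label{eq:murray}
\E U_e=\gamma aM_e .
\end{equation}

There is nothing to prove if $H_e=0$, so suppose that $H_e>0$. Then $e$ lies on a cycle, and no function on the vertices has a nonzero difference across $e$ alone. Hence $G_e>0$.

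Delete $e$ and keep the other conductances. By Lemma \ref{lem:remove}(a), the mean dissipation rises by at most $\E U_e/H_e$. Now move the junctions as in Lemma \ref{lem:remove}(b) with $h=y_e/G_e$. By \eqref{eq:major},
\[
M'\le\mu\Big(M-\frac{M_e}{G_e}\Big)+(1-\mu)(M-M_e).
\]
The total cost cannot have fallen. Using \eqref{eq:murray} and dividing by $aM_e$, we obtain
\[
\frac{\gamma}{H_e}\ge\frac{\mu}{G_e}+1-\mu ,
\]
which is \eqref{eq:vessel}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\begin{proof}
First let $\N$ be reduced and $(q,a)$-optimal, with $m\ge1$. The right side of \eqref{eq:vessel} is a concave function of $G_e$. By Jensen's inequality and \eqref{eq:foster},
\[
\beta=\sum_eH_e\le\frac{2\gamma\sigma}{1+\gamma+(1-\gamma)\sigma/m}\le\frac{3\gamma}{2+\gamma}\,\sigma .
\]
Since $\sigma\le\beta+k-1$, it follows that $\sigma\le\frac{2+\gamma}{2(1-\gamma)}(k-1)$. Therefore \eqref{eq:main} holds, and
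\begin{equation}\label{eq:mstar}
m\le3\sigma\le m_*:=\frac{3(2+\gamma)}{2(1-\gamma)}(k-1).
\end{equation}

If a $(q,a)$-optimal network is not reduced, we apply Lemma \ref{lem:reduce}. The material cannot strictly decrease, so we obtain a reduced $(q,a)$-optimal network with the same number of loops. Thus \eqref{eq:main} holds for all $(q,a)$-optimal networks. Together with Lemma \ref{lem:penalty}, this proves both statements about loops.

It remains to prove existence. The second formula in \eqref{eq:f} shows that $f$ is a monotone, lower semicontinuous function of $\Lambda$, and that $f\ge-\|\Lambda\|\,|\bar p|^2$. By Fatou's lemma, $\E f$ is also monotone and lower semicontinuous. Fix a finite $m_0\ge m_*$. By Lemma \ref{lem:compact}, $\E f$ has a minimizer among networks with $M\le K$ and at most $m_0$ vessels. The minimum is finite, because a tree on the terminals is a competitor.

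If this minimizer carries no flow, then $f=0$ almost surely, and the network with no vessels has the same value. If it carries flow, it is $(q,a)$-optimal by Lemma \ref{lem:penalty}. Its reduction is then also a minimizer, and satisfies \eqref{eq:mstar}. In both cases the minimum is attained with at most $m_*$ vessels. Hence the minimum does not depend on $m_0$, and it is the minimum over all networks with $M\le K$.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}

\begin{proof}
For a nonzero flow boundary condition, Lemma \ref{lem:penalty} and \eqref{eq:gilbert} show that a minimal network and its Kirchhoff flow minimize
\[
\mathcal E=\sum_e\ell_e\|Q_e\|^\alpha
\]
among all graphs and random flows that carry the prescribed load. By \eqref{eq:murray}, every vessel of a minimal network has $\|Q_e\|>0$.

Suppose first that $k=j$. Place the terminals at the vertices of a regular polygon with unit sides. Let $q_i=g_i-g_{i-1}$, where the $g_i$ are independent standard Gaussians indexed modulo $j$. Sending the flow $g_i$ along the $i$th side gives $\mathcal E=j$.

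The total inflow at any nonempty proper set of terminals has norm at least $\sqrt2$. So if a minimal network had no loops, it would connect all the terminals and each vessel would have $\|Q_e\|\ge\sqrt2$. For $j\ge6$ the shortest planar network that connects the vertices of this polygon has length $j-1$ \cite{dhw}, and by projection the same is true in $\R^d$. We would get $\mathcal E\ge2^{\alpha/2}(j-1)>j$, a contradiction. Let $\mathcal E_1$ be the minimum for one polygon.

In general take $k/j$ such polygons with independent loads. Let $R$ be their circumradius, and place their centers more than $4R$ apart. A minimal network has $\mathcal E\le(k/j)\mathcal E_1$. Subdivide its vessels where they meet the spheres of radius $2R$ about the centers.

Take one center as the origin. The map
\[
x\mapsto x\,\min\{1,(2R/|x|-1)_+\}
\]
is $1$-Lipschitz, fixes that polygon, and sends everything outside the corresponding ball to the origin. Apply it to the vertices, and replace each flow by its conditional expectation given the load on that polygon. The result is a competitor for the problem with one polygon. Its cost is at most the part of $\mathcal E$ that lies inside the ball, so this part is at least $\mathcal E_1$.

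It follows that each ball contributes exactly $\mathcal E_1$ and that no vessel lies outside the balls. Each ball therefore contains a minimizer for its own polygon, and so contains a loop.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

In this section and the next, all constants, including those implied by $O(\cdot)$, depend only on $\gamma$. We call a network \emph{efficient} if it is not dominated by any network with less material and at most as many vessels. Efficient networks are balanced.

Put $b=(1-\alpha)/12$, and call a vessel \emph{redundant} if $H_e\ge\alpha G_e+b$.

\begin{lemma}\label{lem:count}
A reduced network with $m\ge k/b$ vessels has at least $2bm$ redundant vessels.
\end{lemma}

\begin{proof}
By \eqref{eq:foster},
\[
\sum_e(H_e-\alpha G_e)\ge(1-\alpha)\sigma-k\ge4bm-k\ge3bm .
\]
Each redundant vessel contributes at most $1$ to the sum, and each other vessel at most $b$.
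\end{proof}

For a redundant vessel let $\theta_e=1/H_e\in[1,1/b]$. For a set $A$ of redundant vessels let $\Pi_A$ be the diagonal part of $H_{AA}$, and put
\[
W(A)=\sum_{e\in A}\theta_eM_e .
\]
We call $A$ \emph{$\eta$-separated} if
\begin{equation}\label{eq:separated}
H_{AA}\succeq(1-\eta)\Pi_A\qquad\text{and}\qquad\alpha G_{AA}\preceq\Pi_A .
\end{equation}
A single redundant vessel is $\eta$-separated, and so is any subset of an $\eta$-separated set. The next lemma removes such a set and repairs the response by small changes to the other conductances.

\begin{lemma}\label{lem:exchange}
There is $\eta\in(0,\frac1{10})$, depending only on $\gamma$, with the following property. Let $\N$ be balanced and let $A$ be $\eta$-separated. Suppose that the numbers $t_e$ satisfy $|t_e|\le\eta^2$ and
\begin{equation}\label{eq:repair}
\sum_et_eU_e\succeq\sum_{e\in A}\theta_eU_e .
\end{equation}
Then $\N$ is dominated by a network with at most $m-|A|$ vessels and
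\begin{equation}\label{eq:exchange}
M'-M\le\gamma_1\Big[\sum_e(t_e+\eta^{-2}t_e^2)M_e-(1+10\eta)W(A)\Big],\qquad\gamma_1=\gamma\,\frac{1+\eta}{1-\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Write $W=W(A)$, and put
\[
s_e=\frac{1+\eta}{1-\eta}\,t_e,\qquad \hat s_e=\frac{\eta s_e}{\eta-s_e}.
\]
Delete $A$, and give each other vessel the conductance $\kappa_e/(1-\hat s_e)$.

We first check domination. Given a load that $\N$ can carry, take $z$ from Lemma \ref{lem:remove}(a) and use the trial flow $\sqrt{\kappa_e}(u_e+z_e)$, which vanishes on $A$. On every vessel we have the identity
\[
(1-\hat s_e)(u_e+z_e)^2=(1-s_e)u_e^2+2u_ez_e+(1+\eta)z_e^2-\frac{(s_eu_e+\eta z_e)^2}{\eta-s_e}.
\]
By \eqref{eq:separated}, $|z|^2\le(1-\eta)^{-1}\sum_{e\in A}\theta_eU_e$. Summing the identity over all vessels and using $\langle u,z\rangle=0$ and \eqref{eq:repair}, we get
\[
D'\le D-\sum_es_eU_e+\frac{1+\eta}{1-\eta}\sum_{e\in A}\theta_eU_e\le D .
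\]

Next move the junctions as in Lemma \ref{lem:remove}(b), applied to the original network with $h=\alpha\Pi_A^{-1}y_A$. We have
\[
\langle h,y_A\rangle=\alpha W,\qquad\langle h,G_{AA}h\rangle\le\alpha W,\qquad|v|^2\le|h|^2\le W/b .
\]
Since $\mu\alpha=\gamma$ and $\sum_{e\in A}M_e\ge bW$, the quantities in \eqref{eq:major} satisfy
\begin{equation}\label{eq:gain}
\sum_{e\notin A}\widetilde M_e\le M-\gamma W-(1-\mu)bW .
\end{equation}

The new material is at most $\sum_{e\notin A}(1+g_e)\widetilde M_e$, where $1+g_e=(1-\hat s_e)^{-\gamma}$. Uniformly for $\eta<\frac1{10}$,
\[
g_e=\gamma_1t_e+O(t_e^2/\eta)\qquad\text{and}\qquad g_e=O(|t_e|)=O(\eta^2).
\]
Moreover
\[
|g_e(\widetilde M_e-M_e)|\le2|g_e||y_e||v_e|+|g_e||v_e|^2\le\eta^{-1}g_e^2M_e+(\eta+|g_e|)|v_e|^2,
\]
and $\sum_{e\in A}|g_e|M_e=O(\eta^2)W$. Hence
\begin{equation}\label{eq:loss}
\sum_{e\notin A}g_e\widetilde M_e\le\gamma_1\sum_et_eM_e+O(\eta^{-1})\sum_et_e^2M_e+O(\eta)W .
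\end{equation}
Add \eqref{eq:gain} and \eqref{eq:loss}. Since $\gamma_1(1+10\eta)=\gamma+O(\eta)$ and $(1-\mu)b>0$, we obtain \eqref{eq:exchange} when $\eta$ is small enough.
\end{proof}

We fix this $\eta$ from now on. To find sets to which the lemma applies, we use two theorems of Marcus, Spielman and Srivastava.

\begin{itemize}
\item \emph{Paving} \cite[Theorem 6.1]{mss}. For each $\delta>0$ there is $r(\delta)$ with the following property. The indices of any symmetric matrix with zero diagonal and norm at most $1$ can be split into $r(\delta)$ classes, so that the principal submatrix on each class has norm at most $\delta$.
\item \emph{Partition} \cite[Corollary 1.5]{mss}. Suppose that $\sum_ew_ew_e^T\preceq I$ and $|w_e|^2\le\delta$ for all $e$. For each $r\ge1$ the indices can be split into $r$ classes, on each of which $\sum w_ew_e^T\preceq(r^{-1/2}+\delta^{1/2})^2I$.
\end{itemize}
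The second theorem is stated in \cite{mss} for $\sum_ew_ew_e^T=I$. The form above follows by adding short vectors.

\begin{proof}[Proof of Theorem \ref{thm:general}]
In the first three steps $\N$ is efficient and reduced, with $m\ge C_0k$ for a large constant $C_0$.

\emph{Step 1: a large separated set.} The off-diagonal part of a principal submatrix of $H$ or $G$ has norm at most $1$, because it is the difference of two matrices between $0$ and $I$. Pave the off-diagonal part of $H$ on the redundant vessels with tolerance $\eta b$, and keep the largest class. Within that class do the same for $G$. By Lemma \ref{lem:count} the resulting set $B_0$ has at least $c_1m$ elements. On this set
\[
H_{B_0B_0}\succeq\Pi_{B_0}-\eta bI\succeq(1-\eta)\Pi_{B_0},\qquad
\alpha G_{B_0B_0}\preceq\Pi_{B_0}-bI+\alpha\eta bI\preceq\Pi_{B_0}.
\]
So $B_0$ is $\eta$-separated.

\emph{Step 2: sets that can be removed.} Fix an integer $r\ge2/(b\eta^3)$, and put $\delta=\eta^2/r$. Let $B\subseteq B_0$ and $T=\sum_{e\in B}\theta_eU_e$. Use $T$ as the inner product on the space of loads that $\N$ can carry, modulo the kernel of $T$. For $e\in B$ write $\theta_eU_e(q)=\langle w_e,q\rangle^2$. Then $\sum_{e\in B}w_ew_e^T=I$, so $\sum_{e\in B}|w_e|^2\le k$. The set
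\[
B^-=\{e\in B:|w_e|^2\le\delta\}
\]
therefore omits at most $k/\delta$ elements of $B$. The partition theorem splits $B^-$ into classes $A_1,\dots,A_r$ with
\[
\sum_{e\in A_i}\theta_eU_e\preceq\frac{(1+\eta)^2}{r}\,T .
\]
Apply Lemma \ref{lem:exchange} to $A_i$, with $t_e=(1+\eta)^2\theta_e/r$ on $B$ and $t_e=0$ elsewhere. We have $0\le t_e\le\eta^3$ and $(1+\eta)^3\le1+4\eta$. So for each $i$ there is a dominating network with at most $m-|A_i|$ vessels and
\begin{equation}\label{eq:class}
M'-M\le\gamma_1\Big[\frac{1+4\eta}{r}\,W(B)-(1+10\eta)W(A_i)\Big].
\end{equation}

\emph{Step 3: exponential decay.} Since $\N$ is efficient, the right side of \eqref{eq:class} is nonnegative. Summing over $i$ gives
\[
W(B^-)\le\frac{1+4\eta}{1+10\eta}\,W(B)\le(1-\eta)W(B).
\]
Define $B_{i+1}=B_i^-$, and let $j=\lfloor c_1\delta m/(2k)\rfloor$, which is at least $1$ if $C_0$ is large. Then
\[
|B_j|\ge c_1m/2,\qquad W(B_{j-1})\le(1-\eta)^{j-1}M/b .
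\]
Use \eqref{eq:class} with $B=B_{j-1}$ and the class of largest cardinality. We conclude that, for positive constants $c_2,c_3,C_1$, the network $\N$ is dominated by a network with
\begin{equation}\label{eq:step}
m'\le(1-c_2)m,\qquad M'\le(1+C_1e^{-c_3m/k})M .
\end{equation}

\emph{Step 4: iteration.} Every network is dominated by an efficient reduced network with no more vessels and no more material. To see this, minimize the material among the dominating networks with no more vessels, using Lemma \ref{lem:compact}, and then apply Lemma \ref{lem:reduce}.

Starting from the given network, alternate this operation with \eqref{eq:step} until at most $m_1=Ck\log(1/\eps)$ vessels remain. We take $C$ large enough that $m_1\ge C_0k$. Read in reverse order, the vessel counts at which \eqref{eq:step} is used are at least $m_1(1-c_2)^{-i}\ge m_1(1+ic_2)$, for $i=0,1,\dots$. The logarithm of the total factor by which the material grows is therefore at most
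\[
C_1\sum_{i\ge0}\eps^{\,c_3C(1+ic_2)} .
\]
For $C$ large this is at most $\eps/2\le\log(1+\eps)$ for all $\eps\le\frac12$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

\begin{proof}
Let $\N$ be a reduced network with $\Theta<\infty$ that minimizes $\Theta$ among networks with at most as many vessels. We first bound its number of vessels. The network is efficient. It is also connected, since $\Sigma$ has rank $k-1$ and $\E D(q)<\infty$.

We need two first order conditions. If $\sum_es_eU_e\succeq0$, then for small $\eps>0$ the conductances $\kappa_e/(1-\eps s_e)$ give a dominating network, by \eqref{eq:thomson}. Efficiency therefore implies
\begin{equation}\label{eq:first}
\sum_es_eU_e\succeq0\quad\Longrightarrow\quad\sum_es_eM_e\ge0 .
\end{equation}
Also, increasing a single conductance does not increase $F$. The argument for \eqref{eq:murray}, restricted to $s\ge1$, gives $\E U_e\le\gamma aM_e$.

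Choose coordinates on the loads in which $D=\sum_eU_e$ is the identity. We regard quadratic forms as vectors in a Euclidean space of dimension $N=k(k-1)/2$, with the Frobenius norm. In these coordinates the second moment matrix of $q$ has smallest eigenvalue $\lambda$, so $\E U_e\ge\lambda\operatorname{tr}U_e=\lambda|U_e|$. Hence
\[
V_e:=\frac{M}{M_e}U_e\quad\text{satisfies}\quad|V_e|\le\chi:=\frac{aM}{\lambda}.
\]
Summing the traces of the $U_e$ shows that $\chi\ge k-1\ge1$.

List the redundant vessels as $e_1,\dots,e_J$ in order of nonincreasing material. We use a determinant argument of the kind employed in online row sampling \cite{cmp}. Define operators on $\R^N$ by
\[
L_i=I+\sum_{j\le i}V_{e_j}V_{e_j}^T .
\]
Put $\zeta=b\eta^2/2$. We claim that
\begin{equation}\label{eq:claim}
\langle V_{e_i},L_{i-1}^{-1}V_{e_i}\rangle>\zeta^2\qquad\text{for every }i .
\end{equation}

Suppose that this fails for some $i$. Put $X=L_{i-1}^{-1}V_{e_i}$ and $\nu_j=\langle V_{e_j},X\rangle$. Then
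\[
V_{e_i}=X+\sum_{j<i}\nu_jV_{e_j},\qquad|X|^2+\sum_{j<i}\nu_j^2\le\zeta^2 .
\]
Let $\tau_{e_j}=\nu_jM_{e_i}/M_{e_j}$ for $j<i$, let $\tau_e=0$ on all other vessels, and let $\rho=\zeta M_{e_i}/M$. Since $-\zeta D\preceq X\preceq\zeta D$, we have
\begin{equation}\label{eq:sandwich}
\sum_e(\tau_e-\rho)U_e\preceq U_{e_i}\preceq\sum_e(\tau_e+\rho)U_e .
\end{equation}
The left inequality and \eqref{eq:first} give $\sum_e(\tau_e-\rho)M_e\le M_{e_i}$, and so
\[
\sum_e(\tau_e+\rho)M_e\le(1+2\zeta)M_{e_i}.
\]
Because of the ordering of the vessels, $|\tau_e+\rho|\le2\zeta$ and $\sum_e(\tau_e+\rho)^2M_e\le4\zeta^2M_{e_i}$.

By the right inequality in \eqref{eq:sandwich}, Lemma \ref{lem:exchange} applies with $A=\{e_i\}$ and $t_e=\theta_{e_i}(\tau_e+\rho)$. The bracket in \eqref{eq:exchange} is at most
\[
\Big(2\zeta+\frac{4\zeta^2}{b\eta^2}-10\eta\Big)W(A)=(2b\eta^2-10\eta)W(A)<0 .
\]
This contradicts efficiency and proves \eqref{eq:claim}.

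By \eqref{eq:claim} and the matrix determinant lemma, $\det L_i\ge(1+\zeta^2)\det L_{i-1}$. Thus
\[
(1+\zeta^2)^J\le\det L_J\le\Big(\frac{\operatorname{tr}L_J}{N}\Big)^N\le\Big(1+\frac{J\chi^2}{N}\Big)^N .
\]
It follows that $(J/N)\log(1+\zeta^2)\le\log(1+J/N)+2\log\chi$, so $J=O(N\log(2\chi))$. Lemma \ref{lem:count} now gives
\begin{equation}\label{eq:exactbound}
m\le Ck^2\log(2\chi).
\end{equation}

To prove existence we bound $\chi$ independently of $m$. Let $r_0$ be the smallest distance between two terminals, and consider the Kirchhoff flow for a fixed load $\hat q$. For $0<t<r_0$, the vessels with exactly one end within distance $t$ of $x_i$ carry a net flow $\hat q_i$. The sum of $|Q_e|^\alpha$ over these vessels is therefore at least $|\hat q_i|^\alpha$. Integrating in $t$ and applying H\"older's inequality, we get
\[
r_0|\hat q_i|^\alpha\le\sum_e\ell_e|Q_e|^\alpha=\sum_eM_e^{\frac1{1+\gamma}}U_e(\hat q)^{\frac\gamma{1+\gamma}}\le M^{\frac1{1+\gamma}}D(\hat q)^{\frac\gamma{1+\gamma}} .
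\]
So $\lambda M^{1/\gamma}$ has a positive lower bound that depends only on $\gamma$, $r_0$ and $\Sigma$. Since $aM\le\Theta$, the quantity $\chi$ is bounded on each sublevel set of $\Theta$.

Some network $\N_0$ has $\Theta<\infty$: take one with $F<\infty$ and add vessels to connect it. For each $m_0$ at least as large as the number of vessels of $\N_0$, Lemmas \ref{lem:compact} and \ref{lem:reduce} give a reduced minimizer of $\Theta$ among networks with at most $m_0$ vessels. Its value is at most $\Theta(\N_0)$, so \eqref{eq:exactbound} bounds its number of vessels independently of $m_0$. The minimum is therefore constant for large $m_0$, and it is the minimum over all networks.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that when junctions can be placed freely, fluctuating boundary conditions support only a bounded number of loops per terminal. For Poiseuille flow at fixed volume this number is less than $\frac32$. It does not depend on the dimension, on the positions of the terminals, or on the strength and correlations of the fluctuations. The theorem takes the place, for fluctuating boundary conditions, of the absence of loops proved for steady ones in \cite{durand07,cr}. For general monotone targets, $O(k\log(1/\eps))$ vessels come within a factor $1+\eps$ of the best possible use of material.

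These results bear on the interpretation of mapped networks. By Corollary \ref{cor:local}, a region in which no fluid is exchanged has at most a constant number of loops for each vessel that enters it. A large patch of lattice-like mesh violates this bound. Such a mesh can be minimal only if it contains many sites of exchange, as in models of leaves where every vertex is a sink \cite{katifori}. Theorem \ref{thm:vessel} gives a finer test that can be applied one vessel at a time, and that needs no measurement of flow.

Our hypotheses mark the limits of these conclusions. The deletions that we use are finite changes, so the results concern global minimizers and do not describe every stable state of an adaptation process. We have not treated obstacles, robustness to damage, or targets that are not monotone, such as the flow uniformity considered in \cite{cr}. For a monotone target on its own, without the dissipation term of Theorem \ref{thm:exact}, we have proved approximation but not attainment of the minimum. The constants in Theorems \ref{thm:general} and \ref{thm:exact} are large, and we have not tried to optimize them. Finally, for Poiseuille flow the largest possible number of loops per terminal lies between $\frac16$ and $\frac32$, and its value remains to be found.

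\appendix
\section{Reduction and compactness of networks}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
Apply the following operations for as long as possible.
\begin{enumerate}
\item Delete a component that contains no terminal.
\item Delete a junction that has only one neighbor, together with its vessels.
\item At a junction of degree two with two distinct neighbors, replace the two vessels by one straight vessel with their series conductance.
\end{enumerate}
Each operation lowers the number of junctions, so the process ends, and the final network is reduced. No operation decreases $\Lambda$ or increases the number of vessels.

The first two operations strictly lower the material, unless only an isolated junction is deleted. For the third, let $\rho_1,\rho_2$ be the resistances of the two vessels. By H\"older's inequality the new vessel has material at most
\[
\frac{(\ell_1+\ell_2)^{1+\gamma}}{(\rho_1+\rho_2)^\gamma}\le\frac{\ell_1^{1+\gamma}}{\rho_1^\gamma}+\frac{\ell_2^{1+\gamma}}{\rho_2^\gamma}.
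\]
If the new vessel has length zero and is contracted, the material strictly decreases. Otherwise the number of loops is unchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Discard isolated junctions, and pass to a subsequence along which the graph is fixed and the materials converge to $M_\infty$. Project the junctions onto the convex hull of the terminals, allowing vessels of length zero for the moment. This does not change the response matrices and does not lengthen any vessel. Along a further subsequence the positions converge, and each conductance converges in $[0,\infty]$.

Delete the vessels whose conductance tends to $0$, and contract those whose conductance tends to $\infty$. The lengths of the latter tend to $0$, because the material is bounded, so no two terminals are merged. Give the remaining vessels their limiting conductances. The resulting graph has material at most $M_\infty$. Let $\Lambda_\infty$ be its response matrix.

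Fix $p$. The minimizer of \eqref{eq:dirichlet} for the limit graph is a trial function for each network in the sequence, which gives $\limsup p^T\Lambda p\le p^T\Lambda_\infty p$. Conversely, the minimizers along the sequence can be taken with values in $[\min p,\max p]$. Their energies are bounded, so each of their limit points is constant across the contracted vessels. This gives $\liminf p^T\Lambda p\ge p^T\Lambda_\infty p$. Thus the response matrices converge to $\Lambda_\infty$. Contracting any remaining vessels of length zero produces the required network.
\end{proof}

\end{document}
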